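\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\bB}{\mathbf B}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
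\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Approximate Grid Equilibria of Time-Inconsistent Diffusions\\
and a Sharp Tolerance Threshold for Mean--Variance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth, uniformly elliptic class of time-inconsistent control problems, Desmettre proved that the equilibrium of the sample-and-hold game with step $h$ converges to a given continuous-time equilibrium. We ask whether this survives when the selves remember the states at earlier grid dates and each may forgo a payoff $\eps$. Under the same assumptions, first-order convergence persists for $\eps\le e^{-C/\sqrt h}$, and an example in that class shows that the order $h^{-1/2}$ cannot be lowered. We then find the exact threshold for mean--variance selection with one Black--Scholes asset and positions in a compact subinterval of $(0,\infty)$ around the classical equilibrium position. If $\eps=e^{-\theta/\sqrt h}$, all $\eps$-equilibria converge to the classical policy after the time $t_*=T-\theta\sigma/(\kappa\mu)$, where $\mu/\sigma$ is the Sharpe ratio and $\kappa$ is a periodic Sturm--Liouville eigenvalue. Before $t_*$ a folk theorem holds: the equilibrium mean--variance pairs converge to the set attainable by arbitrary adapted controls up to $t_*$. In particular, every polynomial tolerance sustains the precommitment value in the limit. In the same model, Markov $\eps$-equilibria converge as soon as $\eps\le ch/\log^2(1/h)$.
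\end{abstract}

\section{Introduction}

\subsection{Motivation and the role of memory}

Since Strotz \cite{Strotz}, a decision maker whose preferences change over time has been modelled as a sequence of selves playing a game. In continuous time, the equilibrium notion of Bj\"ork, Khapko, and Murgoci (BKM) \cite{BKM} draws much of its justification from backward induction on a fine grid. Desmettre \cite{Des} has made this rigorous for the criterion
\[
 \E_{t,x}[F(x,X_T)]+G\bigl(x,\E_{t,x}[X_T]\bigr)
\]
and a class of elliptic diffusions with controlled volatility. The game in which each self holds an action for a time $h$ has a unique equilibrium, and it lies within $O(h)$ of the given BKM equilibrium.

That conclusion presumes exact optimization by $T/h$ selves. We ask how much error it tolerates. Suppose that each self may lose $\eps$ against a best response. In a time-consistent problem the total loss is at most $T\eps/h$, so $\eps=o(h)$ gives convergence of values whether or not the selves remember the past.

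With time inconsistency, memory changes the answer. A self that is almost indifferent between nearby actions can let its choice depend on earlier increments of the state. Its predecessors are not indifferent, so this choice rewards or punishes them. They adjust their actions in turn, which creates rewards for still earlier selves. We determine how fast this process amplifies $\eps$, and where it ends.

\subsection{Relation to the literature and contributions}

For mean--variance selection, the equilibrium policy is due to Basak and Chabakauri \cite{BC}, and Czichowsky \cite{Czi} proves convergence of the exact discrete solutions. The closest work to ours is \cite{Des}, whose stability estimate treats smooth perturbations of Markov continuation functions. Dong, Wang, and Zhou \cite{DWZ} study the opposite direction for finite-state chains: exact grid equilibria are approximate equilibria in continuous time. For non-exponential discounting, L\"u, Ma, and Wang \cite{LMW} take limits of approximate equilibria with Markov continuation fields and a tolerance that is small relative to the mean step. We know of no earlier result that identifies the admissible tolerance, as a function of the mesh, when strategies depend on the history of the state.

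Several ideas come from repeated games. Radner \cite{Rad} showed that approximate optimization can defeat backward induction, and Beno\^it and Krishna \cite{BK} showed how multiplicity near the horizon spreads backwards. Our tolerance is imposed at every history, in the spirit of \cite{MPS}. We use the recursion on continuation sets of Abreu, Pearce, and Stacchetti \cite{APS}; see \cite{FRZ} for set values of stochastic games. Incentives are provided by tangential transfers as in \cite{FLM,San}. That variance signals stay informative under frequent actions was shown by Fudenberg and Levine \cite{FL}, and our general upper bound uses a variance decomposition related to that of Sugaya and Wolitzky \cite{SW}. In our setting, unlike a repeated game, every player moves once and neighbouring players have almost the same preferences.

Theorem~\ref{thm:general} shows that a tolerance $e^{-C/\sqrt h}$ suffices under the assumptions of \cite{Des}, and that this order is optimal in that class. The main result, Theorem~\ref{thm:main}, treats one-asset mean--variance selection with bounded positive positions. It gives the exact constant in the exponent and the limit of the equilibrium mean--variance pairs on both sides of the threshold. Theorem~\ref{thm:markov} shows that in this model the fragility is caused by memory.

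The order $h^{-1/2}$ comes from the cancellation found in \cite[Proposition~3.6]{Des}. By the first-order condition, a small change of action does not affect the acting self. It affects its predecessor only through their disagreement, which has size $\sqrt h$. For Markov strategies this makes the frozen feedback nilpotent. With memory, it leaves a product of random $2\times2$ matrices whose expected norm grows by a factor $1+O(\sqrt h)$ per step. The threshold is the first moment Lyapunov exponent of this product, which we compute by an eigenfunction argument of the kind used in \cite{Arn}. Two nonlinear constructions then carry the growth from microscopic size to the whole feasible set.

\section{Exact and approximate grid equilibria}

\subsection{The grid game with memory}

Consider an $\R^d$-valued diffusion
\[
 \dd X_t=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t,\qquad 0\le t\le T,
\]
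with actions in a compact convex set $A$. Put $h=T/N$ and $t_i=ih$. Self $i$ observes the history $\bx=(x_0,\dots,x_i)$ of states at the grid dates, chooses an action, and holds it on $[t_i,t_{i+1})$. Earlier actions and the path between grid dates are not observed.

A \emph{profile} is a sequence of Borel maps $\pi_i:(\R^d)^{i+1}\to A$. If self $i$ chooses $a$ and its successors follow $\pi$, it receives
\[
 J_i^\pi(\bx,a)=\E[F(x_i,X_T)]+G\bigl(x_i,\E[X_T]\bigr),
\]
where the expectations are taken in the subgame that starts at $\bx$. Write $J_i^\pi(\bx)=J_i^\pi(\bx,\pi_i(\bx))$.

\begin{definition}[Approximate equilibrium]
A profile $\pi$ is an \emph{$\eps$-equilibrium} if $J_i^\pi(\bx)\ge J_i^\pi(\bx,a)-\eps$ for all $i$, $\bx$, and $a\in A$. It is \emph{Markov} if each $\pi_i$ depends only on $x_i$.
\end{definition}

\subsection{Standing assumptions}

We work in two settings.

\begin{assumption}[Smooth elliptic class]\label{ass:D}
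Hypotheses H1--H9 of \cite{Des} hold. In brief, the data are bounded and smooth, the diffusion is uniformly elliptic, and there is a smooth verified BKM equilibrium $\widehat\alpha$, with value $V$, whose Hamiltonian is uniformly strongly concave and whose actions are uniformly interior.
\end{assumption}

\begin{assumption}[Mean--variance selection]\label{ass:MV}
Wealth follows $\dd X_t=a_t(\mu\dd t+\sigma\dd W_t)$, and each self maximizes $\E[X_T]-\frac\gamma2\Var X_T$, with constants $\mu,\sigma,\gamma>0$. The set $A\subset(0,\infty)$ is a compact interval containing $a^*=\mu/(\gamma\sigma^2)$ in its interior.
\end{assumption}

The second model corresponds to $F(y,z)=z-\frac\gamma2z^2$ and $G(y,m)=\frac\gamma2m^2$. These functions are unbounded, so it is not a special case of the first. Its exact equilibrium is the constant $a^*$ on every grid.

\subsection{Main theorems}

Define
\begin{equation}\label{eq:kappa}
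 \kappa:=\max_u\frac{\int_0^{2\pi}(u^2-u'^2)\dd\omega}{2\sqrt2\int_0^{2\pi}u^2\,(3+\cos4\omega)^{-1}\dd\omega},
\end{equation}
the maximum being over nonzero $2\pi$-periodic $H^1$ functions. Taking $u=1$ gives $\kappa\ge1$, and clearly $\kappa\le\sqrt2$. A truncated Fourier series gives $\kappa\approx1.004$; this value is not used below. We say that tolerances $\eps_h\in(0,1]$ have \emph{exponent} $\theta\in[0,\infty]$ if
\[
 \sqrt h\,\log(1/\eps_h)\longrightarrow\theta\qquad(h\to0).
\]

\begin{theorem}[Tolerance in the smooth elliptic class]\label{thm:general}
\textup{(i)} Under Assumption~\ref{ass:D} there are $C<\infty$ and $h_0>0$ with the following property. If $h<h_0$ and $\eps\le h^4e^{-C(T-t_j)/\sqrt h}$, then every $\eps$-equilibrium satisfies
\[
 |\pi_i(\bx)-\widehat\alpha(t_i,x_i)|+|J_i^\pi(\bx)-V(t_i,x_i)|\le Ch
\]
for all $j\le i<N$ and all histories $\bx$.

\textup{(ii)} Assumption~\ref{ass:D} holds for the scalar model
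\begin{equation}\label{eq:trig}
 b=a-1,\quad\sigma=a,\quad A=[\tfrac12,\tfrac32],\quad F(y,z)=\cos(z-y)+\sin(z-y),\quad G=0.
\end{equation}
If $\eps_h$ has exponent $\theta<2\kappa T$, there is $r>0$ such that, for all small $h$, this model has $\eps_h$-equilibria with $J_0^\pi(x_0)\ge V(0,x_0)+r$, and others with $J_0^\pi(x_0)\le V(0,x_0)-r$.
\end{theorem}

Under Assumption~\ref{ass:MV}, fix $X_0$. For $t\in[-\infty,T]$, let $\cF(t)$ be the closure of the set of pairs $(\E X_T,\Var X_T)$ generated by $A$-valued controls that are progressively measurable for the filtration of $W$ and equal to $a^*$ on $[t\vee0,T]$.

\begin{theorem}[Sharp threshold and folk theorem]\label{thm:main}
Suppose Assumption~\ref{ass:MV} holds and $\eps_h$ has exponent $\theta$. Put
\[
 t_*:=T-\frac{\theta\sigma}{\kappa\mu}.
\]
\textup{(i)} For every $t\in[0,T)$ with $t>t_*$ there is $c>0$ such that, for all small $h$, every $\eps_h$-equilibrium satisfies $|\pi_i(\bx)-a^*|\le e^{-c/\sqrt h}$ for all $t_i\ge t$ and all histories $\bx$.

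\textup{(ii)} The set of pairs $(\E X_T,\Var X_T)$ generated by $\eps_h$-equilibria converges to $\cF(t_*)$ in the Hausdorff distance.
\end{theorem}

\begin{theorem}[Markov profiles]\label{thm:markov}
Under Assumption~\ref{ass:MV} there are $c,C>0$ such that, for small $h$ and $\eps\le ch/\log^2(1/h)$, every Markov $\eps$-equilibrium satisfies $\sup_{i,x}|\pi_i(x)-a^*|\le C\sqrt{\eps/h}$.
\end{theorem}

\begin{remark}[Interpretation]
In the mean--variance model the critical tolerance is
\[
 \exp\bigl(-\kappa\,(\mu/\sigma)\,T/\sqrt h\bigr).
\]
It depends neither on $\gamma$ nor on $A$. If $\theta\ge\kappa\mu T/\sigma$, the limit set is the single classical pair. Otherwise the selves before $t_*$ can achieve any pair that they could achieve by commitment. For $\eps_h=h^k$ with any $k>0$ we have $t_*=T$, so the supremum of the equilibrium payoffs of self $0$ converges to the precommitment value over $A$-valued controls. The equilibria are pure and use no correlation device. The exact constant and the folk theorem are proved only under Assumption~\ref{ass:MV}; for the class of \cite{Des} we determine only the worst-case order of the exponent.
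\end{remark}

Sections~\ref{sec:linear}--\ref{sec:proof} prove Theorem~\ref{thm:main}. The other two theorems are proved in the appendices. Throughout, $h$ is sufficiently small, and $c,C$ are positive constants independent of $h$, the date, and the history.

\section{Continuation sets and their linearization}\label{sec:linear}

We first describe all $\eps$-equilibria by a backward recursion on planar sets. While these sets are small the recursion is almost linear, and its growth rate can be computed.

Multiply time by $(\mu/\sigma)^2$, multiply wealth and payoffs by $\gamma$, and divide positions by $a^*$. This multiplies $\theta$ by $\mu/\sigma$ and reduces Assumption~\ref{ass:MV} to
\[
 \mu=\sigma=\gamma=a^*=1,\qquad t_*=T-\theta/\kappa.
\]
We write $\eps=\eps_h$ and $\delta=a-1$. The closed disk of radius $r$ about the origin is $\cB_r$.

\subsection{The backward recursion}

To a remaining gain $\Xi=X_T-X_t$ we attach the \emph{continuation pair} $w=(m,s)$, where
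\begin{equation}\label{eq:coordinates}
 m=\E\Xi-(T-t),\qquad v=\E\Xi-\tfrac12\Var\Xi-\tfrac12(T-t),\qquad s=v-\tfrac12m^2.
\end{equation}
The current self maximizes $v$. The pair $w$ is affine in the law of $\Xi$, and the constant policy $1$ has $w=0$. Let $\cW_i$ be the set of pairs generated by $\eps$-equilibria of the game that starts at $t_i$, and let $\cK_i$ be its closed convex hull. These sets contain $0$, are uniformly bounded, and do not depend on the initial wealth. Also $\cW_N=\{0\}$.

Let $\E_a$ denote expectation when the one-step gain is $\xi=a(h+\sqrt hZ)$, with $Z$ standard normal. Suppose that the action $a$ is followed by the pair $w_+(\xi)=(m_+(\xi),s_+(\xi))$. By the law of total variance, the resulting value of $v$ is
\begin{equation}\label{eq:Q}
 Q(a)=-\tfrac h2\delta^2+q(a),\qquad q(a)=\E_as_+-\Cov_a(\xi,m_+)+\tfrac12(\E_am_+)^2,
\end{equation}
and the resulting pair is
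\begin{equation}\label{eq:Psi}
 \Psi_h(a;w_+)=\Bigl(h\delta+\E_am_+,\ -\tfrac{h+h^2}2\delta^2+\E_as_+-\Cov_a(\xi,m_+)-h\delta\,\E_am_+\Bigr).
\end{equation}
Formula \eqref{eq:Psi} holds for a holding period of any length $h$.

Differentiating the Gaussian density gives, for bounded Borel $\varphi$,
\begin{equation}\label{eq:gauss}
 |\partial_a^k\E_a\varphi|\le C\osc\varphi\quad(k=1,2),\qquad
 |\partial_a^k\Cov_a(\xi,\varphi)|\le C\sqrt h\osc\varphi\quad(k=0,1,2).
\end{equation}
With $P^a\varphi(x)=\E_a\varphi(x+\xi)$, it also gives
\begin{equation}\label{eq:stein}
 \partial_aP^a=h(\partial_x+a\partial_x^2)P^a,\qquad \Cov_a(\xi,\varphi(x+\xi))=a^2h\,\partial_xP^a\varphi(x).
\end{equation}
If $a$ is an $\eps'$-maximizer of $Q$, where $\eps'\ge0$, then $Q(a)\ge Q(1)-\eps'$, and hence
\begin{equation}\label{eq:delta}
 |\delta|\le\sqrt{2\eps'/h}+2h^{-1}\sup\nolimits_A|q'|.
\end{equation}

\begin{lemma}[Generation of continuation pairs]\label{lem:gen}
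\textup{(a)} Every $w\in\cW_i$ equals $\Psi_h(a;w_+)$ for a Borel map $w_+:\R\to\cW_{i+1}$ and an $\eps$-maximizer $a$ of $Q$.

\textup{(b)} If $w_+:\R\to\cK_{i+1}$ is Borel and $a$ is an $\eps/2$-maximizer of $Q$, then $\Psi_h(a;w_+)\in\overline{\cW_i}$. In particular, $\cK_{i+1}\subset\overline{\cW_i}$.
\end{lemma}

\begin{proof}
Part (a) holds because an $\eps$-equilibrium induces one in every subgame.

For (b), approximate $w_+$ almost everywhere by step functions with values in the convex hull of $\cW_{i+1}$. Subdivide each interval finely, in proportion to the convex weights. This gives maps $w_+^n$, each taking finitely many values in $\cW_{i+1}$, that converge to $w_+$ weakly$^*$ in $L^\infty$. If $p_a$ is the density of $\xi$, the family $\{p_a,\xi p_a:a\in A\}$ is compact in $L^1$. Hence \eqref{eq:Q} and \eqref{eq:Psi} converge uniformly on $A$, and $a$ is an $\eps$-maximizer for $w_+^n$ when $n$ is large. Playing $a$, followed by the equilibrium that generates $w_+^n(\xi)$, is then an $\eps$-equilibrium. The last assertion is the case where $w_+$ is constant and $a=1$.
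\end{proof}

We use (b) through support functions. To prove that $\cK_i$ contains a convex set, it suffices to generate, for each linear functional, one pair on which that functional is at least its maximum over the set.

\subsection{Linearization and the growth rate}

Put $\beta=(h/2)^{1/4}$ and $\widetilde w=(m,s/\beta)$, and use a tilde in the same way for sets. The logarithmic derivative of $p_a$ at $a=1$ is $\psi=Z^2-1+\sqrt hZ$. Define the random matrix
\[
 \bB=\begin{pmatrix}h-\sqrt hZ\psi&\beta\psi\\-\sqrt hZ/\beta&0\end{pmatrix}.
\]

\begin{lemma}[One-step linearization]\label{lem:lin}
If $\|w_+\|_\infty\le r\le h^2$, then $Q$ has a unique maximizer $\widehat a$, and
\begin{equation}\label{eq:lin}
 \widetilde\Psi_h(\widehat a;w_+)=\E\bigl[(I+\bB)\,\widetilde w_+(h+\sqrt hZ)\bigr]+O(h^{-5/4}r^2).
\end{equation}
Replacing $\widehat a$ by an $\eps$-maximizer changes the left side by at most $C\sqrt\eps$.
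\end{lemma}

The entry $\beta\psi$ converts a promised payoff into a change of action, and hence of the mean. The entry $-\sqrt hZ/\beta$ converts a promised mean into a payoff, because it hedges the current gain. The first-order condition is the reason why $\psi$ is absent from the second row.

\begin{proof}
By \eqref{eq:gauss}, $|q'|+|q''|\le Cr$. Thus $Q''\le-h/2$, and $|\widehat a-1|\le Cr/h$ by \eqref{eq:delta}. The maximizer is interior, so
\[
 h(\widehat a-1)=q'(1)+O(r^2/h),\qquad q'(1)=\E\bigl[\psi s_++(h-\sqrt hZ\psi)m_+\bigr]+O(r^2).
\]
Insert this in \eqref{eq:Psi}. Replacing $\E_{\widehat a}$ and $\Cov_{\widehat a}$ by $\E_1$ and $\Cov_1$ costs $O(r^2/h)$, and the terms $h\delta^2$ and $h\delta\E m_+$ obey the same bound. Dividing the second component by $\beta$ gives \eqref{eq:lin}. Finally, an $\eps$-maximizer is within $2\sqrt{\eps/h}$ of $\widehat a$, and $|\partial_a\Psi_h|\le Ch$.
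\end{proof}

By Sturm--Liouville theory, the maximum in \eqref{eq:kappa} is attained by a smooth positive function $u$, which we normalize by $\max u=1$. It solves
\begin{equation}\label{eq:eigen}
 (3+\cos4\omega)(u''+u)=2\sqrt2\,\kappa u.
\end{equation}
Let $\phi$ be the positively homogeneous function of degree one with $\phi(\cos\omega,\sin\omega)=u(\omega)$. Since $u''+u>0$, it is the support function of a convex body $K$ with $\cB_c\subset K\subset\cB_1$.

\begin{lemma}[Growth rate]\label{lem:rate}
Uniformly over unit vectors $n$,
\[
 \E\,\phi\bigl((I+\bB)^\top n\bigr)=\bigl(1+\tfrac\kappa2\sqrt h+O(h^{3/4})\bigr)\phi(n).
\]
\end{lemma}

\begin{proof}
We have $\E\psi=0$, $\E[Z\psi]=\sqrt h$, and $\E\psi^2=2+h$. Moreover $2\beta^2=h/\beta^2=\sqrt{2h}$. Therefore $y=\bB^\top n$ satisfies
\begin{equation}\label{eq:moments}
 \E y=0,\qquad \E[yy^\top]=\sqrt{2h}\,\operatorname{diag}(n_2^2,n_1^2)+O(h^{3/4}),\qquad \E|y|^3=O(h^{3/4}).
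\end{equation}
The second-order Taylor remainder of $\phi$ at $n$ is at most $C|y|^3$ for all $y$, by smoothness if $|y|\le1/2$ and by linear growth otherwise. At $n=(\cos\omega,\sin\omega)$,
\[
 n_2^2\phi_{11}+n_1^2\phi_{22}=(\sin^4\omega+\cos^4\omega)(u''+u)=\tfrac14(3+\cos4\omega)(u''+u)=\frac\kappa{\sqrt2}\,u.
\]
Multiplication by $\frac12\sqrt{2h}$ gives the claim.
\end{proof}

\begin{proposition}[The critical time]\label{prop:linear}
Let $t\in[0,T)$.

\textup{(a)} If $t>t_*$, then $|w|\le e^{-c/\sqrt h}$ for all $w\in\cW_i$ with $t_i\ge t$, where $c=c(t)>0$.

\textup{(b)} If $t<t_*$, then $\cB_{h^3}\subset\cK_i$ for all $t_i\le t$.
\end{proposition}

\begin{proof}
(a) Let $r_i$ be the least $r$ with $\widetilde\cW_i\subset rK$. If $r_{i+1}\le h^2$, Lemmas~\ref{lem:gen}(a), \ref{lem:lin}, and \ref{lem:rate} give
\[
 r_i\le\bigl(1+\tfrac\kappa2\sqrt h+Ch^{3/4}\bigr)r_{i+1}+C\sqrt\eps.
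\]
Since $r_N=0$, induction gives $r_i\le CN\sqrt\eps\exp\bigl((\frac\kappa2+Ch^{1/4})(T-t_i)/\sqrt h\bigr)$ as long as this bound is below $h^2$. For $t_i\ge t$ it is at most $e^{-c/\sqrt h}$, because $\kappa(T-t)<\theta$.

(b) The sets increase with $\eps$, so we may replace $\eps$ by $\min\{\eps,h^4\}$. This does not change $\theta$. At date $N-1$, the actions with $\delta=\pm\frac12\sqrt{\eps/h}$ generate the pairs $(\pm\frac12\sqrt{\eps h},O(\eps))$.

Fix a unit vector $n$, and let $Y$ be the first component of $(I+\bB)^\top n$. Testing $Y$ against $1$ and against the sign of $Z$ gives
\[
 \E|Y|\ge\max\{|n_1|,\ c\beta|n_2|-C|n_1|\}\ge c'\beta.
\]
At date $N-2$, choose between the two pairs according to the sign of $Y$. By \eqref{eq:lin}, the generated pair satisfies
\[
 n\cdot\widetilde w\ge ch^{3/4}\sqrt\eps-Ch^{-1/4}\eps\ge h\sqrt\eps.
\]
Thus $h\sqrt\eps\,K\subset\widetilde\cK_{N-2}$.

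Now suppose $rK\subset\widetilde\cK_{i+1}$ with $r\le h^2$. Choose $\widetilde w_+=r\nabla\phi((I+\bB)^\top n)\in rK$, with the convention $\nabla\phi(0)=0$. Lemmas~\ref{lem:gen}(b), \ref{lem:lin}, and \ref{lem:rate} yield
\[
 \bigl(1+\tfrac\kappa2\sqrt h-Ch^{3/4}\bigr)rK\subset\widetilde\cK_i.
\]
Iterate this, capping $r$ at $h^2$. Since $\kappa(T-t)>\theta$, we obtain $h^2K\subset\widetilde\cK_i$ for $t_i\le t$. Undoing the scaling proves (b).
\end{proof}

\section{Growth beyond the linear regime}\label{sec:growth}

The linearization applies only to very small sets. We now show that they reach a size independent of $h$ within an arbitrarily short further time. We use the ellipses
\[
 \cE(\rho,\lambda)=\{(m,s):m^2+(s/\lambda)^2\le\rho^2\},
\]
and increase the aspect ratio $\lambda$ as they grow.

\begin{lemma}[Growth of ellipses]\label{lem:growth}
There are $c,\lambda_0>0$ such that, if $h^{1/5}\le\lambda\le\lambda_0$, $0<\rho\le\lambda^3$, and $\cE(\rho,\lambda)\subset\cK_{i+1}$, then $(1+ch/\lambda^2)\,\cE(\rho,\lambda)\subset\cK_i$.
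\end{lemma}

\begin{proof}
Fix an angle $\omega$ and put $\Lambda(m,s)=\rho^{-1}m\cos\omega+(\lambda\rho)^{-1}s\sin\omega$. We must generate a pair with $\Lambda\ge1+ch/\lambda^2$. Take
\[
 w_+=\bigl(\rho\cos(\omega+\zeta),\ \lambda\rho\sin(\omega+\zeta)\bigr),
\]
where $\zeta=\zeta(\xi)$ is chosen below and $z=\|\zeta\|_\infty\le1$. Expanding in $\zeta$ and using \eqref{eq:gauss} and $\rho\le\lambda^3$, we get, on all of $A$,
\begin{equation}\label{eq:qprime}
 q'(a)=\lambda\rho\Bigl[\bigl(\cos\omega+O(\lambda^2)\bigr)\partial_a\E_a\zeta+O\bigl(z^2+\sqrt h\,z/\lambda\bigr)\Bigr].
\end{equation}
Let $a$ maximize $Q$. We have $\Lambda(w_+)=\cos\zeta$ and
\[
 \Cov_a(\xi,m_+)=-\rho\sin\omega\,\Cov_a(\xi,\zeta)+O(\rho\sqrt h\,z^2).
\]
Since $\sqrt h\le\lambda$, formula \eqref{eq:Psi} gives
\begin{equation}\label{eq:Lambda}
 \Lambda(\Psi_h)\ge1+\frac{h\delta\cos\omega}\rho+\frac{\sin^2\omega}\lambda\Cov_a(\xi,\zeta)-C\Bigl(z^2+\frac{h\delta^2}{\lambda\rho}+\frac{h|\delta|}\lambda\Bigr).
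\end{equation}
Put $Y=\xi/\sqrt h$. From $\E_ae^{\mathrm iY}=e^{\mathrm ia\sqrt h-a^2/2}$ we obtain
\[
 \partial_a\E_a\sin Y=O(\sqrt h),\qquad c\le-\partial_a\E_a\cos Y\le C,\qquad \Cov_a(Y,\sin Y)=a^2\E_a\cos Y\ge c.
\]
Let $\eta\in(0,1]$. The constants in the two cases below do not depend on $\eta$.

\emph{Case 1: $\sin^2\omega\ge\frac12$.} Take $\zeta=\eta\sqrt h\,\lambda^{-1}\sin Y$. Then \eqref{eq:qprime} gives $|q'|\le Ch\rho/\lambda$, so $|\delta|\le C\rho/\lambda$ by \eqref{eq:delta}. The covariance term in \eqref{eq:Lambda} is at least $c\eta h/\lambda^2$, and all terms containing $\delta$ are $O(h/\lambda)$. Hence
\[
 \Lambda(\Psi_h)\ge1+h\lambda^{-2}(c\eta-C\eta^2-C\lambda).
\]

\emph{Case 2: $\cos^2\omega\ge\frac12$.} Take $\zeta=-\eta h\lambda^{-3}\cos Y$. Then $cz\le\partial_a\E_a\zeta\le Cz$, while $z\le h^{2/5}$ and $\sqrt h/\lambda\le h^{3/10}$. For small $\lambda_0$, \eqref{eq:qprime} shows that $q'\cos\omega$ lies between $c\eta h\rho/\lambda^2$ and $C\eta h\rho/\lambda^2$. By \eqref{eq:delta}, $|\delta|\le C\eta\rho/\lambda^2\le C\lambda$. Thus $a$ is interior, $h\delta=q'(a)$, and $\delta\cos\omega\ge c\eta\rho/\lambda^2$. In \eqref{eq:Lambda} we have
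\[
 \frac{h\delta^2}{\lambda\rho}\le C\eta^2\frac h{\lambda^2},\qquad z^2+\frac{|\Cov_a(\xi,\zeta)|}\lambda\le Ch^{1/10}\frac h{\lambda^2}.
\]
Hence
\[
 \Lambda(\Psi_h)\ge1+h\lambda^{-2}(c\eta-C\eta^2-C\lambda^2-Ch^{1/10}).
\]

Choose $\eta$ small, then $\lambda_0$, and then $h$. Lemma~\ref{lem:gen}(b) completes the proof.
\end{proof}

\begin{corollary}[A disk of fixed size]\label{cor:disk}
If $0\le t<t_*$, there is $r>0$ such that $\cB_r\subset\cK_i$ for all $t_i\le t$ and all small $h$.
\end{corollary}

\begin{proof}
Fix $t'\in(t,t_*)$ and $\bar\lambda\le\lambda_0$. Choose the integer $k$ so that $\lambda=2^{-k}\bar\lambda\in[h^{1/5},2h^{1/5})$. By Proposition~\ref{prop:linear}(b), $\cE(h^3,\lambda)\subset\cK_i$ at the last grid date before $t'$. By Lemma~\ref{lem:growth}, this ellipse grows to $\cE(\lambda^3,\lambda)$ within a backward time $C\lambda^2\log(1/h)=o(1)$.

Next, $\cE(\lambda^3,\lambda)$ contains $\cE(\lambda^3/2,2\lambda)$, which grows to $\cE((2\lambda)^3,2\lambda)$ within a time $C\lambda^2$. After $k$ such doublings we reach $\cE(\bar\lambda^3,\bar\lambda)$, in a total time $C\bar\lambda^2+o(1)$. This is less than $t'-t$ if $\bar\lambda$ is small. By Lemma~\ref{lem:growth}, the inclusion persists at all earlier dates.
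\end{proof}

\section{Enforcement of an arbitrary action on a block}\label{sec:block}

A self gains only $O(h)$ by deviating from a smooth plan, so a disk of fixed size offers ample rewards. The difficulty is to provide them at a cost $o(h)$ per step in every direction. Put $i(t)=\lfloor t/h\rfloor+1$ and
\[
 \cL_t=\{w:\dist(w,\cK_{i(t)})\to0\text{ as }h\to0\}.
\]
This set is compact and convex, and it contains $0$.

\begin{proposition}[Block enforcement]\label{prop:block}
Let $0\le\tau_0<\tau_1<t_*$ and $a_0\in A$, and let $w^1:\R\to\cL_{\tau_1}$ be Borel. Then $\Psi_{\tau_1-\tau_0}(a_0;w^1)\in\cL_{\tau_0}$.
\end{proposition}

\paragraph{Proof idea}
We carry a small convex neighbourhood backwards along the plan that holds $a_0$. At most of its extreme points, a tangential transfer enforces an action close to $a_0$. This fails where the boundary is tangent to the self's indifference curve. At the top of the neighbourhood, we can then let the self optimize freely. At the bottom we avoid such extreme points by making the boundary flat.

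\begin{proof}
\emph{Step 1: reduction to smooth interior data.} Put $i_0=i(\tau_0)$ and $i_1=i(\tau_1)$. By Corollary~\ref{cor:disk}, $\cB_{r_0}\subset\cK_{i_1}$ for some $r_0>0$. The distance to $\cK_{i_1}$ tends to zero uniformly on $\cL_{\tau_1}$. For fixed $\eta\in(0,1)$ and small $h$, convexity therefore gives
\[
 (1-\eta)\cL_{\tau_1}+\cB_{\eta r_0/2}\subset\cK_{i_1}.
\]
The set $\cL_{\tau_0}$ is closed, and $\Psi$ is continuous under bounded almost everywhere convergence of $w^1$. We may thus replace $w^1$ by $1-\eta$ times a mollification. Then $w^1\in C_b^\infty$, and a fixed neighbourhood of its range lies in $\cK_{i_1}$. Constants may now depend on $w^1$ and on this neighbourhood.

\emph{Step 2: coordinates along the plan.} For $i_0\le i\le i_1$ and $x\in\R$, set
\[
 \mathsf w_i(x)=(\mathsf m_i,\mathsf s_i)(x)=\Psi_{t_{i_1}-t_i}\bigl(a_0;w^1(x+\cdot)\bigr),\qquad \mathsf v_i=\mathsf s_i+\tfrac12\mathsf m_i^2.
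\]
These functions are uniformly bounded in $C_b^3$. By the tower property, $\mathsf w_i(x)=\Psi_h(a_0;\mathsf w_{i+1}(x+\cdot))$. Define the affine coordinates
\[
 \mathsf w\oplus e=(\mathsf m+e_1,\ \mathsf s+e_2-\mathsf me_1),\qquad e\in\R^2.
\]
The value of $v$ at $\mathsf w\oplus e$ is $\mathsf v+e_2+\frac12e_1^2$.

Fix $i<i_1$ and $x$. For the continuation $\mathsf w_{i+1}(x+\cdot)$, let $\mathsf M(a)$ and $\mathsf V(a)$ be the changes in $m$ and $v$ caused by playing $a$ in place of $a_0$. By \eqref{eq:stein},
\begin{equation}\label{eq:MV}
 |\mathsf M(a)|+|\mathsf V(a)|\le Ch|a-a_0|.
\end{equation}
Put $D=\xi+\mathsf m_{i+1}(x+\xi)$, so that $\Var_aD\le Ch$. For the continuation $\mathsf w_{i+1}(x+\xi)\oplus e^+(\xi)$, the law of total variance gives
\begin{equation}\label{eq:Qe}
 Q(a)=\mathsf v_i(x)+\mathsf V(a)+\E_ae_2^+-\Cov_a(D,e_1^+)+\tfrac12(\E_ae_1^+)^2.
\end{equation}
The generated pair is $\mathsf w_i(x)\oplus e$, where
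\begin{equation}\label{eq:e}
 e_1=\E_ae_1^++\mathsf M,\qquad e_2=\E_ae_2^++\mathsf V-\Cov_a(D,e_1^+)-\mathsf M\,\E_ae_1^+-\tfrac12\mathsf M^2.
\end{equation}

\emph{Step 3: one backward step.} Let $S_\varrho=([-r,r]\times\{0\})+\cB_\varrho$. By Step 1 we can fix $r\in(0,1]$ such that $w^1(x)\oplus S_r\subset\cK_{i_1}$ for all $x$. Suppose that $\varrho\in[r/2,r]$ and that $\mathsf w_{i+1}(x)\oplus S_\varrho\subset\cK_{i+1}$ for all $x$. We claim that
\begin{equation}\label{eq:stadium}
 \mathsf w_i(x)\oplus S_{\varrho-Ch^{17/16}}\subset\cK_i\qquad\text{for all }x.
\end{equation}
Fix a unit vector $n$. Choose $\iota\in\{-1,1\}$ with $\iota n_1=|n_1|$, and put
\[
 \bar e=(\iota r,0)+\varrho n,\qquad n^\perp=(-n_2,n_1),\qquad k=n_1-n_2\bar e_1.
\]
The point $\bar e$ maximizes $n\cdot e$ over $S_\varrho$. It therefore suffices to generate $e$ with $n\cdot e\ge n\cdot\bar e-Ch^{17/16}$. In each case below, $a$ is a maximizer of $Q$.

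Suppose first that $|k|\le h^{1/8}$. Then $n_2>0$, since $n_2\le0$ would imply $|k|\ge|n_1|+r|n_2|\ge r$. Take $e^+\equiv\bar e$. By \eqref{eq:Qe}, $a$ maximizes $\mathsf V$, so $\mathsf V(a)\ge\mathsf V(a_0)=0$. Now \eqref{eq:MV} and \eqref{eq:e} give
\[
 n\cdot e=n\cdot\bar e+k\mathsf M+n_2\mathsf V-\tfrac12n_2\mathsf M^2\ge n\cdot\bar e-Ch^{9/8}.
\]

Suppose next that $|k|>h^{1/8}$. With $\chi(y)=y^2e^{-y^2}$, take
\[
 \zeta=\operatorname{sgn}(k)\,h^{3/4}\chi\Bigl(\frac\xi{a_0\sqrt h}\Bigr),\qquad e^+=(\iota r,0)+\varrho(n\cos\zeta+n^\perp\sin\zeta)\in S_\varrho.
\]
Then $e^+=\bar e+\varrho\zeta n^\perp+O(h^{3/2})$ and $\Cov_a(D,e_1^+)=O(h^{5/4})$. The function
\[
 \Upsilon(y)=\E\chi(yZ)=y^2(1+2y^2)^{-3/2}
\]
has a unique maximum on $(0,\infty)$, at $y=1$, and this maximum is nondegenerate. By \eqref{eq:MV} and \eqref{eq:Qe}, uniformly in $a'\in A$,
\[
 Q(a')=\text{const}+\varrho|k|h^{3/4}\,\Upsilon(a'/a_0)+O(h).
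\]
Thus $Q(a)\ge Q(a_0)$ forces $h^{7/8}|a-a_0|^2\le Ch$, that is, $|a-a_0|\le Ch^{1/16}$. Since $n\cdot e^+\ge n\cdot\bar e-h^{3/2}$, equations \eqref{eq:MV} and \eqref{eq:e} give $n\cdot e\ge n\cdot\bar e-Ch^{17/16}$. By Lemma~\ref{lem:gen}(b), this proves \eqref{eq:stadium}.

\emph{Step 4: iteration.} The total loss of radius over the block is at most $CTh^{1/16}<r/2$. Hence $\mathsf w_{i_0}(0)\in\cK_{i_0}$. This point converges to $\Psi_{\tau_1-\tau_0}(a_0;w^1)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Proposition~\ref{prop:linear} controls the dates after $t_*$, and Proposition~\ref{prop:block} those before it. We now combine them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We express mean--variance pairs in the coordinates \eqref{eq:coordinates} at time $0$. This homeomorphism of the plane preserves Hausdorff convergence of uniformly bounded sets.

\emph{Step 1: policies after the critical time.} Let $t_i\ge t>t_*$. After every history, the continuation pair at date $i+1$ belongs to $\cW_{i+1}$. Proposition~\ref{prop:linear}(a), \eqref{eq:gauss}, and \eqref{eq:delta} give
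\[
 |\pi_i(\bx)-1|\le\sqrt{2\eps/h}+Ch^{-1}e^{-c/\sqrt h}.
\]
Since $\theta>0$ in this case, (i) follows.

\emph{Step 2: equilibrium pairs approach $\cF(t_*)$.} An $\eps$-equilibrium generates a progressively measurable $A$-valued control. Replace this control by $1$ on $[t_*\vee0,T]$. By (i) and boundedness of $A$, the change tends to zero in $L^2(\mathrm dt\otimes\mathbb P)$, uniformly over equilibria. The same is then true of the change in $X_T$ in $L^2(\mathbb P)$. The modified pair lies in $\cF(t_*)$.

\emph{Step 3: every point of $\cF(t_*)$ is approached.} If $t_*\le0$, then $\cF(t_*)=\{0\}\subset\cW_0$. Otherwise consider controls of the following form. For times $0=\tau_0<\dots<\tau_n<t_*$, the control equals an $A$-valued Borel function $a_k$ of $(W_{\tau_1},\dots,W_{\tau_k})$ on $[\tau_k,\tau_{k+1})$, and equals $1$ after $\tau_n$. Such controls are dense in $L^2(\mathrm dt\otimes\mathbb P)$ among those that define $\cF(t_*)$.

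Let $w_k$ be the continuation pair at $\tau_k$, as a function of $(W_{\tau_1},\dots,W_{\tau_k})$. Then $w_n=0\in\cL_{\tau_n}$. Since $a_k>0$, the gain over $[\tau_k,\tau_{k+1}]$ determines the Brownian increment. For a fixed past, $w_{k+1}$ is therefore a Borel function $w^1$ of this gain, and $w_k=\Psi_{\tau_{k+1}-\tau_k}(a_k;w^1)$. Backward induction with Proposition~\ref{prop:block} gives $w_0\in\cL_0$. As $\cL_0$ is closed, $\cF(t_*)\subset\cL_0$.

Finally, $i(0)=1$, and $\cK_1\subset\overline{\cW_0}$ by Lemma~\ref{lem:gen}. Hence $\dist(\cdot,\cW_0)\to0$ on the compact set $\cF(t_*)$. These functions are $1$-Lipschitz, so the convergence is uniform. Together with Step 2, this proves (ii).
\end{proof}

\appendix

\section{Proof of the general tolerance bound}

We prove Theorem~\ref{thm:general}(i). In this appendix $\E_a$ is the expectation over $\xi=X_{t_{i+1}}-x$ when $a$ is held from $(t_i,x)$. Thus $|\E_a\xi|\le Ch$ and $\E_a|\xi|^4\le Ch^2$.

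\paragraph{The exact equilibrium}
Let $\alpha_i^h$ be the exact grid equilibrium, $V_i^h$ its value, and $Q_i^h(x,a)$ its one-step objective. Its continuation functions are $f_i^h(x;y)=\E_{t_i,x}F(y,X_T)$ and $g_i^h(x)=\E_{t_i,x}X_T$. Put
\[
 \Phi(a)=\bigl(\E_af_{i+1}^h(x+\xi;\cdot),\ \E_ag_{i+1}^h(x+\xi)\bigr)\in\mathbb X:=C_b^2(\R^d)\times\R^d.
\]
We use the following facts from \cite[Theorem~2.14, Section~3.1, and Step~1 in Section~6]{Des}. For small $h$, the action $\alpha_i^h(x)$ is interior, and, uniformly in $(i,x,a)$,
\begin{gather}
 |\alpha_i^h-\widehat\alpha(t_i,\cdot)|+|V_i^h-V(t_i,\cdot)|\le Ch,\qquad\|g_i^h-\mathrm{id}\|_{C_b^2}\le C,\label{eq:D1}\\
 -D_a^2Q_i^h\ge chI,\qquad\|D_a\Phi\|+\|D_a^2\Phi\|\le Ch.\label{eq:D2}
\end{gather}
By \eqref{eq:D1} and Dynkin's formula, $|g_{i+1}^h-g_i^h|\le Ch$.

\paragraph{The information in one step}
For bounded Borel $\varphi$, with $\sd$ denoting standard deviation,
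\begin{equation}\label{eq:score}
 |D_a\E_a\varphi|\le C\sd_a\varphi,\qquad|D_a^2\E_a\varphi|\le C\|\varphi\|_\infty.
\end{equation}
Indeed, $Y_\tau=(X_{t_i+h\tau}-x)/\sqrt h$ solves a uniformly elliptic equation on $[0,1]$. The state and action derivatives of its coefficients through order six are bounded uniformly in $(i,x,h)$. Hence $Y_1$ and its first two action derivatives are bounded in $\mathbb D^{3,p}$, and the inverse Malliavin matrix of $Y_1$ is bounded in $L^p$, for every $p<\infty$. Integration by parts \cite[Proposition~2.1.4]{Nua}, as in \cite{GM}, gives $D_a^k\E_a\varphi=\E[\varphi(\xi)H_k]$ for $k=1,2$, with centered weights $H_k$ bounded in $L^2$. The Cauchy--Schwarz inequality gives \eqref{eq:score}.

\paragraph{Error coordinates}
Let $\pi$ be an $\eps$-equilibrium. At a history that ends in $x$ at date $i$, define
\[
 U=(u,\nu)=\bigl(\E^\pi F(\cdot,X_T)-f_i^h(x;\cdot),\ \E^\pi X_T-g_i^h(x)\bigr)\in\mathbb X.
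\]
Let $\ell_{i,x}U=u(x)+D_2G(x,g_i^h(x))\cdot\nu$, and set
\[
 s=\ell_{i,x}U,\qquad m=(\nabla u(x),\nu),\qquad\Theta=\|U\|^2+|m|^2+h^{-1/2}s^2.
\]
A subscript $+$ denotes these quantities at the next date, as functions of $\xi$. We claim that
\begin{equation}\label{eq:Theta}
 \eps\le\rho^2\le h^4\ \text{ and }\ \sup_\xi\Theta_+\le\rho^2\qquad\Longrightarrow\qquad\Theta\le(1+C\sqrt h)\rho^2.
\end{equation}
Assume the left side. Write $\alpha=\alpha_i^h(x)$ and $\delta=\pi_i(\bx)-\alpha$, and take moments under $\E=\E_\alpha$. Taylor's formula and \eqref{eq:D1} give a bounded matrix $L=L(i,x)$ with
\begin{equation}\label{eq:ell}
 \ell_{i,x}U_+=s_+-\xi\cdot Lm_++O\bigl((h+|\xi|^2)\rho\bigr).
\end{equation}

\paragraph{The action error}
Let $q(a)=J_i^\pi(\bx,a)-Q_i^h(x,a)$. If $\Phi_2$ is the second component of $\Phi$, then
\[
 q(a)=\E_au_+(x)+G\bigl(x,\Phi_2(a)+\E_a\nu_+\bigr)-G\bigl(x,\Phi_2(a)\bigr).
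\]
By \eqref{eq:D2} and \eqref{eq:score}, $|D^2q|\le C\rho$. Since $\Phi_2(\alpha)=g_i^h(x)$,
\[
 Dq(\alpha)=D_a\E_a[\ell_{i,x}U_+]\big|_{a=\alpha}+O(h\rho).
\]
By \eqref{eq:score} and \eqref{eq:ell}, it follows that $|Dq(\alpha)|\le C(\sd s_++\sqrt h\rho)$. Comparing $\pi_i(\bx)$ with $\alpha$ gives $ch|\delta|^2\le\eps+|Dq(\alpha)||\delta|+C\rho|\delta|^2$. Therefore
\begin{equation}\label{eq:action}
 h|\delta|\le C(\sd s_++\sqrt h\rho)\le C\rho,\qquad\text{and so}\qquad|\delta|\le Ch.
\end{equation}

\paragraph{The variance estimate}
By \eqref{eq:D2}, \eqref{eq:score}, and \eqref{eq:action},
\[
 U=\Phi(\alpha+\delta)-\Phi(\alpha)+\E_{\alpha+\delta}U_+=\E U_++D_a\Phi(\alpha)\delta+O(h\rho)\qquad\text{in }\mathbb X.
\]
The first-order condition at $\alpha$ reads $\ell_{i,x}D_a\Phi(\alpha)=0$; this is the cancellation of \cite{Des}. With \eqref{eq:ell} it gives
\[
 |s|\le|\E s_+|+C\sqrt h\sd m_++Ch\rho.
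\]
Put $\Sigma^2=\E|m_+-\E m_+|^2+h^{-1/2}\Var s_+\le\rho^2$ and $\mathcal R=C(h^{1/4}\Sigma+\sqrt h\rho)$. Using \eqref{eq:action} and $|\nabla u_+(x+\xi)-\nabla u_+(x)|\le C|\xi|\rho$, we obtain
\[
 \|U\|\le\E\|U_+\|+\mathcal R,\qquad|m|\le|\E m_+|+\mathcal R,\qquad h^{-1/4}|s|\le h^{-1/4}|\E s_+|+\mathcal R.
\]
Squaring and adding gives
\[
 \Theta\le\E\Theta_+-\Sigma^2+C\rho\,(h^{1/4}\Sigma+\sqrt h\rho)\le(1+C\sqrt h)\rho^2,
\]
which proves \eqref{eq:Theta}.

Since $\Theta=0$ at date $N$, induction gives $\Theta\le\eps e^{C(T-t_i)/\sqrt h}\le h^4$ at all histories with $i\ge j$. The assertion follows from \eqref{eq:action}, the bound $|J_i^\pi-V_i^h|\le C\|U\|$, and \eqref{eq:D1}.\qed

\section{Proof of optimality for bounded data}

We prove Theorem~\ref{thm:general}(ii). In the model \eqref{eq:trig}, the policy $\widehat\alpha\equiv1$ has continuation functions $e^{-(T-t)/2}F(y,z)$ and $z$. Its reduced Hamiltonian is $-\frac12e^{-(T-t)/2}(a-1)^2$. Hence Assumption~\ref{ass:D} holds, with $V(0,x)=e^{-T/2}$.

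\paragraph{The recursion}
Replace \eqref{eq:coordinates} by
\[
 m=e^{(T-t)/2}\,\E\sin\Xi,\qquad s=e^{(T-t)/2}\,\E[\cos\Xi+\sin\Xi]-1.
\]
The current self maximizes $Q=s$, with a tolerance of at least $\eps$. Now $\xi=h\delta+a\sqrt hZ$, and the addition formulas give
\begin{align*}
 m&=e^{h/2}\,\E_a\bigl[(1+s_+)\sin\xi+(\cos\xi-\sin\xi)m_+\bigr],\\
 s&=e^{h/2}\,\E_a\bigl[(1+s_+)(\cos\xi+\sin\xi)-2m_+\sin\xi\bigr]-1.
\end{align*}
Lemma~\ref{lem:gen}(b), apart from its last sentence, holds with the same proof. So does \eqref{eq:gauss}. Expansion in $\xi$ yields
\begin{align*}
 m&=h\delta+\E_am_++\Cov_a(\xi,s_+-m_+)+O(h^2|\delta|+h\|w_+\|_\infty),\\
 s&=s_0(a)+q(a),\qquad q(a)=\E_as_++\Cov_a(\xi,s_+-2m_+)+R(a).
\end{align*}
Here $R$ and its first two derivatives are $O(h\|w_+\|_\infty)$, and
\[
 s_0(a)=e^{h(1-a^2)/2}(\cos h\delta+\sin h\delta)-1
\]
satisfies $s_0(1)=s_0'(1)=0$ and $s_0''=-h+O(h^2)$. Thus \eqref{eq:delta} and the interior condition $h\delta=q'(a)$ hold up to factors $1+O(h)$.

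\paragraph{The linear regime}
Take $\beta=(2h)^{1/4}$. The logarithmic derivative of the density at $a=1$ is again $\psi$. The computation in Lemma~\ref{lem:lin} gives \eqref{eq:lin}, with $w_+$ evaluated at $\sqrt hZ$, with an additional error $O(h^{3/4}r)$, and with
\[
 \bB=\begin{pmatrix}-\sqrt hZ(2Z^2-1)&\beta\bigl(Z^2-1+\sqrt hZ(Z^2+1)\bigr)\\-2\sqrt hZ/\beta&\sqrt hZ\end{pmatrix}.
\]
This matrix satisfies \eqref{eq:moments} with $2\sqrt{2h}$ in place of $\sqrt{2h}$. The factor in Lemma~\ref{lem:rate} therefore becomes $1+\kappa\sqrt h+O(h^{3/4})$. In the proof of Proposition~\ref{prop:linear}(b), the additional error is negligible at date $N-2$, where the main term is at least $ch^{1/4}r$. At earlier dates it is absorbed in the term $Ch^{3/4}$. Hence that statement holds with $t_*=T-\theta/(2\kappa)>0$.

\paragraph{The nonlinear regime}
Use the same continuation maps as in Lemma~\ref{lem:growth}. The three facts about $Y=\xi/\sqrt h$ remain true, since its mean is still $O(\sqrt h)$. The bracket in \eqref{eq:qprime} acquires an error $O(\sqrt hz+h/\lambda)=O(h/\lambda)$. In Case 1 this leaves the bound on $q'$ unchanged. In Case 2 it is $O(z\lambda^2/\eta)$, which is negligible because $\lambda_0$ is chosen after $\eta$.

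In \eqref{eq:Lambda} the covariance term is doubled. The new errors there are
\[
 O\bigl(\sqrt hz+h/\lambda+h^2|\delta|/\rho\bigr)=O(h/\lambda)
\]
in both cases, and the gain $c\eta h/\lambda^2$ dominates them. Lemma~\ref{lem:growth} and Corollary~\ref{cor:disk} therefore hold.

Consequently $\cK_0$ contains a disk $\cB_r$ of fixed radius. So $\cW_0$ contains a point with $s>r/2$ and a point with $s<-r/2$. The corresponding payoffs are $e^{-T/2}(1+s)$.\qed

\section{Proof of stability for Markov profiles}

We prove Theorem~\ref{thm:markov} in the normalization of Section~\ref{sec:linear}. For a Markov profile, the quantities \eqref{eq:coordinates} are bounded Borel functions $m_i(x)$ and $v_i(x)$. In \eqref{eq:Q},
\[
 q(a)=\E_av_{i+1}-\Cov_a(\xi,m_{i+1})-\tfrac12\Var_am_{i+1},
\]
with the functions evaluated at $x+\xi$. Put $P=P^1$, $a=\pi_i(x)$, and
\[
 \mathfrak f_i=\delta+h^{-1}(P^a-P)m_{i+1},\qquad
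 \mathfrak g_i=-\tfrac12\delta^2+h^{-1}\bigl(q(a)-q(1)-\tfrac12\Var_1m_{i+1}\bigr).
\]
By \eqref{eq:stein}, $m_i=Pm_{i+1}+h\mathfrak f_i$ and $v_i=Pv_{i+1}-h\partial_xPm_{i+1}+h\mathfrak g_i$. Therefore
\begin{equation}\label{eq:duhamel}
 m_i=h\sum_{n=0}^{N-i-1}P^n\mathfrak f_{i+n},\qquad
 v_i=h\sum_{n=0}^{N-i-1}\bigl(P^n\mathfrak g_{i+n}-nh\,\partial_xP^n\mathfrak f_{i+n}\bigr).
\end{equation}

The operator $P^aP^n$ is a Gaussian convolution with variance comparable to $(n+1)h$. Hence $\|\partial_x^kP^aP^n\|_{\infty\to\infty}\le C((n+1)h)^{-k/2}$ for $k\le3$, and
\[
 \|P^n\varphi(x+\xi)-P^n\varphi(x)\|_{L^4}\le C(n+1)^{-1/2}\|\varphi\|_\infty.
\]
Put $L=\log(1/h)$ and $I=h\sum_{j>i}(t_j-t_i)^{-1/2}\|\mathfrak f_j\|_\infty$. By the last estimate, $\Var_am_{i+1}\le ChI^2$. The same bound holds for $|\partial_a\Var_am_{i+1}|$, because $\partial_a\log p_a$ is bounded in $L^2$. Together with \eqref{eq:stein} and \eqref{eq:duhamel}, this gives
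\[
 h^{-1}\sup_A|q'|\le C\Bigl(I+I^2+L\max_{j>i}\|\mathfrak g_j\|_\infty\Bigr),\qquad
 |\mathfrak f_i|\le|\delta|\Bigl(1+CL\max_{j>i}\|\mathfrak f_j\|_\infty\Bigr).
\]

Let $y_j=8\sqrt{\eps/h}\,e^{M(T-t_j)}$. Choose $M$ large, and then choose $c$ in the theorem so that $Ly_0$ is small. Suppose that $\|\mathfrak f_j\|_\infty\le y_j$ and $\|\mathfrak g_j\|_\infty\le y_j^2$ for all $j>i$. Then $I\le CM^{-1/2}y_i$, and so $h^{-1}\sup|q'|\le y_i/8$. By \eqref{eq:delta}, $|\delta|\le y_i/2$. It follows that
\[
 |\mathfrak f_i|\le y_i,\qquad|\mathfrak g_i|\le\bigl(\tfrac18+\tfrac1{16}+C/M\bigr)y_i^2\le y_i^2.
\]
Backward induction gives $|\pi_i-1|\le y_0/2\le C\sqrt{\eps/h}$ at every date.\qed

\section*{Declaration of AI use}
This paper, including its proofs, was written by an AI model.

\end{document}
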